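\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}
\newcommand{\vv}[1]{|#1\rangle\!\rangle}
\newcommand{\eps}{\varepsilon}
\def\Tr{\mathrm{Tr}}
\def\Fid{\mathrm{Fid}}
\def\QIC{\mathrm{QIC}}
\def\CIC{\mathrm{CIC}}
\def\HIC{\mathrm{HIC}}
\def\CRIC{\mathrm{CRIC}}
\def\HCRIC{\mathrm{HCRIC}}
\def\PCRIC{\mathrm{PCRIC}}
\def\DISJ{\mathrm{DISJ}}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cV{\mathcal V}
\def\tA{\tilde A}
\def\tB{\tilde B}
\def\fin{\mathrm{end}}

\begin{document}

\title{Who Has to Forget?\\ One-Sided Flow of Information in Interactive Quantum Protocols}
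\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lauri\`ere and Touchette proved that a quantum protocol for Disjointness needs $\Omega(n)$ qubits if neither player forgets information. We ask what remains of this theorem when only one player, Bob, is forbidden to forget. We work in their model: honest players, classical inputs, pure states and unlimited prior entanglement.

When forgetting is measured on classical inputs, the linear bound fails. We give a bounded-error protocol with $O(\sqrt n)$ qubits in which Alice gets the output, Bob's state never depends on her input, and she never holds more than two bits about his. Every Boolean function has such a protocol, at a constant multiple of its public-coin classical complexity. Moreover, any $r$-message, $q$-qubit protocol that uses EPR pairs and gives its output to Alice can be simulated with $O(r(q+\log\frac1\eps))$ qubits, and no added error, so that Bob learns and forgets at most $\eps$ bits in total.

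The linear bound returns if Bob forgets at most a small constant even when he holds an arbitrary partial purification of his own input, independent of Alice's. This hypothesis is weaker than that of Lauri\`ere and Touchette, and our proof uses no earlier communication lower bound.
\end{abstract}

\section{Introduction}

\paragraph{Background.}
A classical player can keep every message he receives. A quantum player often has to send a register back, and he then loses what it told him. Lauri\`ere and Touchette~\cite{LT17} quantified this loss. They showed that the quantum information cost ($\QIC$) of Ref.~\cite{Tou15} is the information learnt about the inputs ($\CIC$) plus the information forgotten ($\CRIC$). Their Information Flow Lemma identifies the difference of these two terms as the information held at the end ($\HIC$).

They also showed that forgetting is needed for the quantum speed-up of Disjointness. The function $\DISJ_n$ has bounded-error quantum communication complexity $\Theta(\sqrt n)$~\cite{Raz03,AA05}, but it costs $\Omega(n)$ if neither player forgets. Yao and Zhou~\cite{YZ26} have since proved the optimal bound $\Omega(n/r)$ for $r$ messages, and the trade-off $(q_A+1)(q_B+1)\in\Omega(n)$ between the numbers of qubits sent in the two directions. So in an optimal protocol each player sends $\Omega(\sqrt n)$ qubits.

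Must each player also forget? Ref.~\cite{LT17} defines forgetting separately for Alice and Bob, but its lower bound rests on the equality $\QIC=\HIC$, which needs both. In the usual protocols based on Grover search, both players do forget.

\paragraph{Our contributions.}
The answer depends on what Bob holds besides his input. If he holds only the classical string $y$, he need not forget, since he need not learn anything (Theorems~\ref{thm:disj} and~\ref{thm:classical}).

\medskip\noindent\underline{Main Result 1:}
\textit{With prior entanglement, $\DISJ_n$ has a bounded-error protocol with $O(\sqrt n)$ qubits and output to Alice in which Bob's state is always independent of $x$, and Alice never holds more than two bits about $y$. The same is true of every Boolean function, with communication linear in its public-coin classical complexity.}
\medskip

Thus the theorem of Ref.~\cite{LT17} cannot be extended to protocols in which only one player's $\CRIC$ vanishes. Klauck~\cite{Kla02} had computed $\DISJ_n$, without prior entanglement, with $O(\sqrt n\log n)$ qubits and $O(\log^2 n)$ bits held by each player at any time. Protocols in which one player learns nothing were known for the Index function, as private information retrieval~\cite{LG12,KLLR16}.

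We take from Kerenidis, Lauri\`ere, Le~Gall and Rennela~\cite{KLLR16} the idea of storing a table in EPR pairs and rearranging it by phase kickback. We combine it with Tsirelson's anticommuting matrices~\cite{Tsi87}, which are known to hide real state vectors from both parties~\cite{Zhu21}. What is new is that the two encodings can interact at constant cost while the joint state stays maximally entangled. An entire quantum algorithm can then run out of sight of both players.

A second construction applies to general protocols (Theorem~\ref{thm:general}).

\medskip\noindent\underline{Main Result 2:}
\textit{Every $r$-message, $q$-qubit protocol whose prior entanglement consists of EPR pairs, and whose output goes to Alice, can be simulated with $O(r(q+\log\frac1\eps))$ qubits and no added error, so that Bob learns at most $\eps$ bits and forgets at most $\eps$ bits in total.}
\medskip

In particular, every superpolynomial bounded-error quantum advantage for a Boolean function survives when one player forgets almost nothing. This is a one-sided, information-theoretic counterpart of the communication-preserving compilers of Naor and Nissim~\cite{NN01}. The proof hides the true execution among dummy ones, as in the convex-split lemma~\cite{ADJ17}.

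Both constructions use a great deal of entanglement. Neither is claimed to be secure against a player who runs his input in superposition; already for Index, such security costs linear communication~\cite{BB15} (see also Ref.~\cite{ABC19}). Our last result shows that coherence in Bob's input is also enough to force him to forget (Theorem~\ref{thm:lower}).

\medskip\noindent\underline{Main Result 3:}
\textit{There is a constant $c>0$ with the following property. If, in a bounded-error protocol for $\DISJ_n$, Bob forgets at most $c$ bits for every extension of his input that is independent of Alice's input, then the protocol uses $\Omega(n)$ qubits.}
\medskip

Alice may forget any amount here. The hypothesis of Ref.~\cite{LT17} implies ours (Lemma~\ref{lem:weaker}), so their lower bound is a special case. Their proof goes through Ref.~\cite{BGKMT15}, and hence through a strong direct product theorem. Ours applies the Information Flow Lemma directly, after conditioning on a rare event.

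\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:mask} shows how to compute inside a maximally entangled state, and Section~\ref{sec:disj} applies this to Disjointness and to classical protocols. Section~\ref{sec:general} treats general protocols. Section~\ref{sec:lower} proves the lower bound and lists what is left open.

\section{Preliminaries: Learning and Forgetting}\label{sec:prelim}

\paragraph{Communication Model.}
We use the safe protocols of Ref.~\cite{LT17}. Alice and Bob hold classical inputs in registers $X$ and $Y$ and share a pure state that does not depend on them. They apply local isometries, using the inputs only as controls, and exchange messages $C_1,\dots,C_r$ of at least one qubit each. Let $\cA$ and $\cB$ be the sets of indices of Alice's and Bob's messages. While $C_i$ travels, the players hold $XA_i$ and $YB_i$. At the end they hold $XA_\fin$ and $YB_\fin$. Errors are worst-case and logarithms are binary.

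On input $(x,y)$, \emph{Bob's $i$-th view} is the state of $B_iC_i$, and \emph{Alice's $i$-th view} is the state of $A_iC_i$. A view is what a player holds just before sending $C_i$ or just after receiving it.

\paragraph{Information Costs.}
For an input distribution $\mu$, Bob learns and forgets
\[
\CIC_{A\to B}(\Pi,\mu)=\sum_{i\in\cA}I(X;C_i|YB_i),\qquad
\CRIC_{A\leftarrow B}(\Pi,\mu)=\sum_{i\in\cB}I(X;C_i|YB_i),
\]
and he ends with $\HIC_{A\to B}=I(X;B_\fin|Y)$. Exchanging the players gives $\CIC_{B\to A}$, $\CRIC_{B\leftarrow A}$ and $\HIC_{B\to A}$. A symbol without arrows is the sum over both players.

We use two results of Ref.~\cite{LT17}. The first is the Information Flow Lemma: if registers $E,F$ extend the input state and are not touched by the protocol, then
\begin{equation}\label{eq:flow}
I(E;FYB_\fin)-I(E;FY)_{\mathrm{start}}
=\sum_{i\in\cA}I(E;C_i|FYB_i)-\sum_{i\in\cB}I(E;C_i|FYB_i).
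\end{equation}
Taking $E$ to be a classical copy of $X$ gives $\HIC_{A\to B}=\CIC_{A\to B}-\CRIC_{A\leftarrow B}$. The second is that, for any purification $R$ of $XY$,
\begin{equation}\label{eq:qic}
\sum_{i\in\cA}I(R;C_i|YB_i)=\CIC_{A\to B}+\CRIC_{B\leftarrow A}.
\end{equation}
Adding the symmetric identity gives $\QIC=\CIC+\CRIC$.

\begin{definition}
Bob is \emph{blind} if, for all $i$ and $y$, his $i$-th view does not depend on $x$. Alice \emph{holds at most $k$ bits} if for each $i$ there is a state $\sigma_i$ such that her $i$-th view is at most $2^k\sigma_i$, as an operator, on every input.
\end{definition}

If Bob is blind, then $\CIC_{A\to B}=\CRIC_{A\leftarrow B}=0$ for every $\mu$. If Alice holds at most $k$ bits, her views have relative entropy at most $k$ to $\sigma_i$, so $I(Y;A_iC_i|X)\le k$ for all $i$ and $\mu$. We ask for the operator inequality because an average can be made small by running a revealing protocol at a random time and then undoing it.

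\paragraph{Standard Facts.}
We write $h$ for the binary entropy and $\Fid(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. We use $I(E;C|B)\le2\log\dim C$, the concavity of $H(C|B)$ and of $\Fid$, and the duality $H(C|B)=-H(C|A)$ for pure states on $ABC$. For pure states $\phi,\psi$ on $AB$, Uhlmann's theorem gives $\Fid(\phi^B,\psi^B)=\|\Tr_B\kb{\phi}{\psi}\|_1$.

If two equiprobable states have Holevo information $\chi$ and fidelity $\varphi$, then
\begin{equation}\label{eq:fid}
\varphi\ge1-\sqrt{2\chi\ln2}\qquad\text{and}\qquad \chi\le h\big(\tfrac{1-\varphi}2\big)\le1-\varphi^2/2 .
\end{equation}
The first bound combines the Pinsker and Fuchs--van de Graaf inequalities. The second follows by data processing from two purifications with overlap $\varphi$.

\section{Computing Inside a Maximally Entangled State}\label{sec:mask}

\subsection{Table Algorithms}

The algorithms we simulate can read a table only at fixed cells, but they can rearrange it in superposition. Let $\cV$ be a finite set of cells and $\Gamma$ a group of permutations of $\cV$. For $z\in\{0,1\}^{\cV}$ and $g\in\Gamma$, put $(gz)_v=z_{g^{-1}(v)}$.

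\begin{definition}
A \emph{table algorithm} acts on the real Hilbert space with basis $\Omega=\Gamma\times W$, where $W$ is a finite workspace. It starts in $\ket{\mathrm{id},w_0}$ and applies a fixed sequence of steps of three kinds, where $c:W\to\{0,1\}$ denotes a predicate chosen for that step:
\begin{itemize}
\item a \emph{free gate} is a real orthogonal map $\sum_g\kb gg\otimes O_g$;
\item a \emph{read} of a cell $v$ maps $\ket{g,w}$ to $(-1)^{c(w)(gz)_v}\ket{g,w}$;
\item a \emph{move} by an involution $\pi\in\Gamma$ maps $\ket{g,w}$ to $\ket{\pi^{c(w)}g,w}$.
\end{itemize}
The output is obtained by measuring a predicate of $w$. The \emph{cost} is the number of reads and moves.
\end{definition}

A read placed between two Hadamard gates adds the bit $(gz)_v$ to a workspace qubit.

\begin{proposition}\label{prop:sim}
Consider a table algorithm of cost $t$, and maps $x\mapsto a(x)$ and $y\mapsto b(y)$ into $\{0,1\}^{\cV}$. There is a protocol with $4t+1$ qubits of communication, using EPR pairs, in which Alice's output is distributed as the output of the algorithm on $z=a(x)\oplus b(y)$. In this protocol Bob is blind and Alice holds at most two bits.
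\end{proposition}

\subsection{The Encoding}

Each player holds $|\Omega|+|\cV|$ qubits, of total dimension $d$. For a $d\times d$ matrix $M$, write $\vv M=d^{-1/2}\sum_{j,k}M_{jk}\ket j\ket k$, with Alice's register first. Then $(K\otimes L)\vv M=\vv{KML^T}$. If $M$ is unitary, both marginals of $\vv M$ equal $I/d$.

Let $\mathsf X,\mathsf Z$ be the Pauli matrices, and order $\Omega$ arbitrarily. On the two groups of qubits define
\[
\gamma_\omega=\mathsf X_\omega\prod_{\omega'<\omega}\mathsf Z_{\omega'}\quad(\omega\in\Omega),
\qquad
P(z)=\prod_{v\in\cV}\mathsf X_v^{z_v}.
\]
All these matrices are real symmetric involutions. Distinct $\gamma_\omega$ anticommute, and the $P(z)$ commute.

\begin{lemma}\label{lem:mask}
For every real unit vector $\psi\in\mathbb R^\Omega$ and all strings $z_\omega\in\{0,1\}^{\cV}$, the matrix $M=\sum_\omega\psi_\omega\,\gamma_\omega\otimes P(z_\omega)$ is orthogonal.
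\end{lemma}

\begin{proof}
The matrix is real and symmetric. The involutions $\gamma_\omega\otimes P(z_\omega)$ anticommute pairwise, so $M^2=\sum_\omega\psi_\omega^2\,I=I$.
\end{proof}

\begin{lemma}\label{lem:spin}
Put $\gamma(\psi)=\sum_\omega\psi_\omega\gamma_\omega$. For every orthogonal map $O$ on $\mathbb R^\Omega$ there is an orthogonal matrix $L_O$ such that $L_O\gamma(\psi)L_O^T=\pm\gamma(O\psi)$ for all $\psi$, with a sign that depends only on $O$.
\end{lemma}

\begin{proof}
For a unit vector $u$ we have $\gamma(u)\gamma(\psi)\gamma(u)=-\gamma(\psi-2\langle u,\psi\rangle u)$. This settles the case of a reflection, and every $O$ is a product of reflections.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sim}]
When the algorithm is in state $\psi$, the players will share, up to a global sign, the state $\vv{M_\psi}$ with
\[
M_\psi=\sum_{(g,w)\in\Omega}\psi_{g,w}\,\gamma_{g,w}\otimes P(gz).
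\]
They start from $\vv I$. Alice applies $\gamma_{\mathrm{id},w_0}\otimes P(a(x))$ and Bob applies $I\otimes P(b(y))$, which gives the correct initial state. The inputs are not used again.

\emph{Free gates.} For a free gate $O$, both players apply $L_O\otimes I$. Since $O$ preserves $g$, Lemma~\ref{lem:spin} shows that $M_\psi$ becomes $\pm M_{O\psi}$.

\emph{Reads and moves.} Let $c$ be the predicate of the step, and let $Z_c$ be the product of the $\mathsf Z_{g,w}$ with $c(w)=1$. Then $Z_c\gamma_{g,w}Z_c=(-1)^{c(w)}\gamma_{g,w}$. For a read of $v$, let $T=\mathsf Z_v$, so that $TP(z')T=(-1)^{z'_v}P(z')$. For a move by $\pi$, let $T$ permute the table qubits by $\pi$, so that $TP(z')T=P(\pi z')$.

In both cases $Z_c$ and $T$ are commuting real symmetric involutions. Call their eigenvalues $(-1)^{s_A},(-1)^{t_A}$ on Alice's side and $(-1)^{s_B},(-1)^{t_B}$ on Bob's. The gate
\[
\Lambda=(-1)^{(s_A\oplus s_B)(t_A\oplus t_B)}
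\]
applies $T\otimes T$ exactly when $Z_c\otimes Z_c=-1$. So it conjugates the table factor of $\gamma_{g,w}\otimes P(gz)$ by $T^{c(w)}$. For a read, this is the required step. For a move, it yields $\gamma_{g,w}\otimes P(\pi^{c(w)}gz)$, and both players then apply $L_O\otimes I$ for the permutation $O:(g,w)\mapsto(\pi^{c(w)}g,w)$. By Lemma~\ref{lem:mask}, both $\vv{M_\psi}$ and $\Lambda\vv{M_\psi}$ are maximally entangled.

To implement $\Lambda$, let $Q_{st}$ be the joint spectral projectors of $Z_c$ and $T$. Bob applies the isometry $E=\sum_{s,t}Q_{st}\otimes\ket{st}$ and sends the two new qubits. Alice applies the phase, using these qubits in place of $s_B,t_B$, and returns them. The state is now $(I\otimes E)\Lambda\vv{M_\psi}$, and Bob resets the two qubits. This costs four qubits.

\emph{Output.} For the output predicate $c$, Bob writes $s_B$ coherently into one qubit and sends it. Alice outputs $s_A\oplus s_B$. The vectors $\vv{\gamma_{g,w}\otimes P(gz)}$ are orthonormal and satisfy $s_A\oplus s_B=c(w)$, so the output has the right distribution.

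\emph{Views.} Both of Bob's views during $\Lambda$ equal $EE^\dagger/d$, because the states before and after $\Lambda$ are maximally entangled. His last view has the same form. Hence he is blind. When Alice receives two qubits, her view is
\begin{equation}\label{eq:aliceview}
\frac1d\sum_{s,t}M_\psi Q_{st}M_\psi^T\otimes\kb{st}{st}\ \le\ \frac Id\ =\ 4\cdot\frac I{4d}.
\end{equation}
Her view on returning them is a unitary conjugate of this one, so it obeys the same bound. Her last view is at most twice the maximally mixed state.
\end{proof}

\subsection{Two Private Coins}

Chailloux, Kerenidis and Lauri\`ere~\cite{CKL17} showed that perfect privacy becomes possible when players have private coins whose purification nobody holds. Such coins lie outside the model used in the rest of this paper. For table algorithms, two of them are enough for the whole computation.

\begin{proposition}\label{prop:coins}
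In the setting of Proposition~\ref{prop:sim}, give Bob two uniform classical private bits. With $8t$ qubits of communication, the players can obtain one bit each, whose XOR is distributed as the output of the algorithm, while no view depends on the inputs.
\end{proposition}

\begin{proof}
Call the coins $k_1,k_2$. To implement $\Lambda$, Bob sends $(s_B\oplus k_1,t_B\oplus k_2)$, and the exchange proceeds as before. Up to a sign, the result is $(Z_c\otimes Z_c)^{k_2}(T\otimes T)^{k_1}\Lambda\vv{M_\psi}$, which is maximally entangled. Bob then sends a copy of the coins, each player removes his or her half of the extra factor, and Alice returns the copy, which Bob erases. The shared state no longer depends on the coins, so they can be reused.

Averaged over the coins, the message in~\eqref{eq:aliceview} is uniform and independent of $(s,t)$. So Alice's view is maximally mixed in the first exchange. It is also maximally mixed in the second, where she holds uniform coins and half of a maximally entangled state. For each value of the coins, Bob's views are independent of the inputs as before. The players omit the last message and output $s_A$ and $s_B$.
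\end{proof}

\section{Disjointness: the Full Speed-up with a Blind Player}\label{sec:disj}

We use the following result of Aaronson and Ambainis~\cite{AA05}. On a three-dimensional grid with $n$ sites, one can decide whether some site is marked, with error at most $1/3$, in $O(\sqrt n)$ steps. The algorithm has basis states $\ket{u,w}$, where $u$ is a site, and it starts in one of them. Each step is either a query, which adds the mark of $u$ to a workspace qubit, or a fixed \emph{local} unitary, whose entries vanish unless the two sites are equal or adjacent.

\begin{theorem}\label{thm:disj}
There is a protocol for $\DISJ_n$ with error at most $1/3$ and $O(\sqrt n)$ qubits of communication, using EPR pairs, in which Alice gets the output, Bob is blind, and Alice holds at most two bits.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:sim}, it suffices to turn the search algorithm into a table algorithm with constant cost per step. Pad the inputs with zeros so that $n$ is a cube. Embed the grid in a torus $\mathbb Z_L^3$ with $3\mid L$, extending the inputs by zeros and the unitaries by the identity. We may assume that the unitaries are real: storing real and imaginary parts in one more workspace qubit preserves locality.

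Let $\cV=\mathbb Z_L^3\times\{1,2\}$, with $z_{u,1}=x_u$ and $z_{u,2}=y_u$. This table has the form $a(x)\oplus b(y)$. We represent the position $u$ by the translation $g$ by $-u$, so that the cells $(0,1)$ and $(0,2)$ of $gz$ contain $x_u$ and $y_u$. A query for the mark $x_u\wedge y_u$ then costs four reads: fetch both bits, apply a Toffoli gate, and erase them. A controlled unit translation along axis $k$ costs two moves, since it is a product of the involutions $u_k\mapsto-u_k$ and $u_k\mapsto1-u_k$. We place the starting site at $0$.

It remains to implement a local orthogonal map $U$ on $\mathcal H=\bigoplus_u\mathcal H_u$. We use a doubling trick from the theory of cellular automata~\cite{ANW11}. Work in $\mathcal H\oplus\mathcal H$, with the state $(\psi,0)$. Let $S_u$ swap the two copies of $\mathcal H_u$, let $S=\prod_uS_u$, and put $R_u=(U\oplus I)S_u(U\oplus I)^{-1}$. Then $S$ is a free gate, the $R_u$ commute, and
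\[
\Big(\prod_uR_u\Big)S\,(\psi,0)=(U\psi,0).
\]
The map $R_u$ is the reflection that negates $\{(U\phi,-\phi):\phi\in\mathcal H_u\}$, so it acts only within the cube $u+\{-1,0,1\}^3$.

For each of the $27$ residue classes of $u$ modulo $3$, these cubes tile the torus. To apply all the $R_u$ of one class, write the offset $\delta$ from the centre of the current cube into the workspace, and translate by $-\delta$. At the centre $u$, the map $R_u$ is a free gate on $\delta$ and the rest of the workspace. Then translate by the new value of $\delta$, and erase $\delta$ with a free gate. Altogether $U$ costs $O(1)$ moves.
\end{proof}

The communication is optimal by Ref.~\cite{Raz03}. Classical protocols are handled in the same way.

\begin{theorem}\label{thm:classical}
Consider a public-coin classical protocol with at most $\Delta$ bits of communication, whose output bit is determined by the transcript and the coins. There is an entanglement-assisted protocol with at most $8\Delta+1$ qubits in which Alice's output has the same distribution, Bob is blind, and Alice holds at most two bits.
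\end{theorem}

\begin{proof}
Fix the coins and pad the protocol tree to the complete tree of depth $\Delta$. Let $\cV$ be the set of strings of length less than $\Delta$, and let $z_v$ be the bit sent at node $v$. The owner of $v$ enters this bit in his or her table and the other player enters $0$, so $z=a(x)\oplus b(y)$.

Let $\pi_k$ flip the $k$-th bit of every string of length at least $k$. Suppose the workspace holds the transcript prefix $m_1\dots m_k$, and $g=\pi_k^{m_k}\cdots\pi_1^{m_1}$. Then the cell $0^k$ of $gz$ contains $m_{k+1}$. One read and one move extend the prefix, so the total cost is at most $2\Delta$. Now apply Proposition~\ref{prop:sim}.

The coins are supplied by a shared state $\sum_j\sqrt{p_j}\ket j\ket j$ used as a control. Each view is then block diagonal in $j$, and both guarantees hold block by block.
\end{proof}

\begin{remark}
Here Alice does all the forgetting. Since $\HIC\le1$, she forgets $\frac12(\QIC-\HIC)\ge\frac12(\QIC-1)$ bits. For Inner Product at zero error on uniform inputs, $\QIC\ge n$~\cite{LT17}, so she forgets at least $(n-1)/2$ bits without ever holding more than two. With these guarantees each message contributes at most $2$ to $\QIC$, so the linear number of messages is also necessary.
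\end{remark}

\section{Making Bob Almost Blind in a General Protocol}\label{sec:general}

\begin{theorem}\label{thm:general}
Let $\Pi$ have $r$ messages and $q$ qubits of communication, with output to Alice, and suppose that its prior entanglement is any number of EPR pairs. For every $\eps\in(0,1)$ there is a protocol $\Pi'$ with $O(r(q+\log\frac1\eps))$ qubits, and with the same output distribution on every input, such that for every $\mu$
\[
\CRIC_{A\leftarrow B}(\Pi',\mu)\le\CIC_{A\to B}(\Pi',\mu)\le\eps .
\]
\end{theorem}

\paragraph{Removing Bob's Ancillas.}
Let $T$ be Bob's half of the EPR pairs. We first make his operations unitary, so that they preserve the maximally mixed state.

\begin{lemma}\label{lem:normal}
The protocol $\Pi$ can be rewritten, with the same output distribution, as at most $r$ rounds of the following form. Alice acts and sends a register $C$ of $m=2q$ qubits; Bob applies a unitary $U_k^y$ to $TC$ and returns $C$. Whenever Bob holds $C$, the state of $TC$ is at most $8^q$ times the maximally mixed state.
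\end{lemma}

\begin{proof}
Group the messages into pairs, one from Alice followed by one from Bob. The first message may be empty, and a final message from Alice can be dropped. Fix $y$. Let $V_k$ be Bob's $k$-th isometry, with incoming message $C^{\rm in}_k$ and outgoing message $C^{\rm out}_k$. Put $\mathcal S_0=T$, and let $\mathcal S_k$ be the span of the spaces $(I\otimes\langle j|)V_k(\mathcal S_{k-1}\otimes C^{\rm in}_k)$, over basis vectors $\ket j$ of $C^{\rm out}_k$. Bob's memory after step $k$ is supported on $\mathcal S_k$, and by induction $\dim\mathcal S_k\le2^q\dim T$.

Embed each $\mathcal S_k$ in $TK$, where $K$ has $q$ qubits and $\mathcal S_0$ is embedded as $T\otimes\ket0$. Pad every message with zeros to a register $K'$ of $q$ qubits. Then $V_k$ becomes an isometry between subspaces of $TKK'$, and it extends to a unitary $U_k^y$. Take $C=KK'$. Alice prepares $K$ in state $\ket0$ and never acts on it again.

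When Bob holds $C$, the state of $TC$ is an isometric image of one of his states in $\Pi$. In $\Pi$ the two players' marginals have the same largest eigenvalue, which starts at $1/\dim T$. Sending a qubit at most doubles the largest eigenvalue of the sender's marginal. So this eigenvalue never exceeds $2^q/\dim T=8^q/\dim(TC)$.
\end{proof}

\paragraph{Remote Control.}
Let $R=Q_0-Q_1$ be a fixed involution on Bob's registers, with spectral projectors $Q_0,Q_1$, and let Alice hold a bit $a$. Bob applies $E=Q_0\otimes\ket0+Q_1\otimes\ket1$ and sends the new qubit. Alice applies $\mathsf Z^a$ and returns it, and Bob resets it. This applies $R^a$ at a cost of two qubits. Bob's two views are $E\rho E^\dagger$ and $E\rho'E^\dagger$, where $\rho$ and $\rho'$ are his states before and after. It is therefore enough to track his state between remote controls.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:general}]
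Let $N=2^\ell$, with $\ell$ chosen below. Bob has $N$ \emph{slots} $T_jC_j$, indexed by $j\in\{0,1\}^\ell$. (In this proof, $C_j$ denotes part of a slot.) Initially the place $C_0$ is vacant, and all the other registers are maximally entangled with registers of Alice.

Alice has a uniform index $J\in\{0,1\}^\ell$ and a supply of uniform keys for the Pauli one-time pad~\cite{AMTW00}. She prepares them in superposition and uses them only as controls, so Bob's state is the average over their values. She runs the protocol of Lemma~\ref{lem:normal} with the partner of $T_J$ as her entanglement. Round $k$ is simulated as follows.
\begin{enumerate}
\item Alice encrypts $C$ with a fresh key and sends it. Bob puts it in the place $C_0$.
\item For each $p\le\ell$, Alice remotely controls, with the bit $J_p$, the involution that exchanges $C_j$ and $C_{j\oplus e_p}$ for all $j$. This brings $C$ to the place $C_J$.
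\item With each of the $2m$ key bits, she remotely controls the corresponding $\mathsf X$ or $\mathsf Z$, applied to that qubit of every $C_j$. This decrypts $C$.
\item Bob applies $U_k^y$ to every slot.
\item Alice encrypts $C$ with a fresh key, by the method of step 3.
\item She repeats step 2, which brings $C$ back to the place $C_0$.
\item Bob sends $C_0$, and Alice decrypts it.
\end{enumerate}
A round costs $2m+2(2\ell+4m)=20q+4\ell$ qubits, and Alice sends $1+2\ell+8q$ messages in it.

Fix $J$ and the keys. Call $T_J$ and $C$ \emph{real}, and Bob's other registers \emph{dummies}. Every elementary step either permutes registers or acts separately on the real part and the dummies, and it acts unitarily on the dummies. So the real part runs the protocol of Lemma~\ref{lem:normal} exactly, which proves correctness. The dummies remain maximally mixed and in tensor product with the real part.

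Now fix only $J=j$ and average over the keys. In steps 3--5, the real registers make up slot $j$. In steps 1, 2, 6 and 7, the register $C$ is fully encrypted. It is then maximally mixed and independent of Bob's other registers, just like a dummy, so its place does not affect his state. In every case Bob's state is some $\tau$ on slot $j$, tensored with the maximally mixed state $\sigma$ on each other slot. Here $\tau$ does not depend on $j$. It is a mixture of Pauli conjugates of a state from Lemma~\ref{lem:normal}, so $\tau\le8^q\sigma$.

Averaging over $J$, Bob's state is $\rho=\frac1N\sum_j\tau_j\otimes\sigma^{\otimes(N-1)}$. If $d$ is the dimension of a slot, then
\[
d^N\,\Tr\rho^2=\frac{N\,d\,\Tr\tau^2+N(N-1)}{N^2}\le1+\frac{8^q}N .
\]
Hence $H(\rho)\ge-\log\Tr\rho^2\ge N\log d-2\cdot8^q/N$ on every input. No mixture of these states has entropy above $N\log d$. So each of Bob's views carries at most $2\cdot8^q/N$ bits about $X$ given $Y$, and
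\[
\CIC_{A\to B}(\Pi',\mu)\le r\,(1+2\ell+8q)\,2^{3q+1-\ell}.
\]
Since $r\le q$, this is at most $\eps$ for some $\ell\in O(q+\log\frac1\eps)$. Finally, $\CRIC_{A\leftarrow B}\le\CIC_{A\to B}$ by~\eqref{eq:flow}.
\end{proof}

Coudron and Harrow~\cite{CH19} proved that restricting the prior entanglement to EPR pairs changes the bounded-error quantum communication complexity of a partial or total Boolean function by at most a constant factor. This gives the following.

\begin{corollary}
Let a partial or total Boolean function have bounded-error entanglement-assisted complexity $Q\ge1$. Then it has a bounded-error protocol with $O(Q^2+Q\log\frac1\eps)$ qubits and output to Alice in which, for every input distribution, Bob learns at most $\eps$ bits and forgets at most $\eps$ bits.
\end{corollary}

\section{A Linear Lower Bound from a Condition on One Player}\label{sec:lower}

\subsection{Private Extensions}

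\begin{definition}
A \emph{private extension} is a product state $\rho^X\otimes\rho^{YF}$ such that $\rho^X$ and $\rho^Y$ are diagonal. We put
\[
\PCRIC_{A\leftarrow B}(\Pi)=\sup\ \sum_{i\in\cB}I(X;C_i|FYB_i),
\]
where the supremum is over private extensions.
\end{definition}

A trivial $F$ gives $\CRIC_{A\leftarrow B}$ on a product distribution. A full purification of $Y$ gives the superposed cost of Ref.~\cite{LT17}. We also allow everything in between. In Ref.~\cite{LT17}, a protocol does not forget if a hybrid cost $\HCRIC$ vanishes for both players, and this implies $\CRIC(\Pi,\mu)=0$ for all $\mu$. By the next lemma, it also implies $\PCRIC_{A\leftarrow B}(\Pi)=0$.

\begin{lemma}\label{lem:weaker}
$\PCRIC_{A\leftarrow B}(\Pi)\le\max_\mu\CRIC(\Pi,\mu)$, where $\mu$ ranges over product distributions.
\end{lemma}

\begin{proof}
Take a private extension with marginal $\mu$. A copy of $X$ and the register $F$ are parts of a purification $R$ of $XY$, so $I(X;C_i|FYB_i)\le I(R;C_i|YB_i)$. Initially $I(X;FY)=0$. By~\eqref{eq:flow} and~\eqref{eq:qic},
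\begin{align*}
\sum_{i\in\cB}I(X;C_i|FYB_i)&=\sum_{i\in\cA}I(X;C_i|FYB_i)-I(X;FYB_\fin)\\
&\le\CIC_{A\to B}+\CRIC_{B\leftarrow A}-\HIC_{A\to B}=\CRIC(\Pi,\mu).\qedhere
\end{align*}
\end{proof}

There is no converse. If Bob sends a copy of $y$ and Alice returns it untouched, she forgets all of $y$, while $\PCRIC_{A\leftarrow B}=0$.

\begin{theorem}\label{thm:lower}
Let $\Pi$ compute $\DISJ_n$ with error at most $1/3$, using $q$ qubits of communication and arbitrary prior entanglement, with output to either player. Then
\[
\PCRIC_{A\leftarrow B}(\Pi)+\frac{4(q+1)}n\ \ge\ 10^{-9}.
\]
\end{theorem}

We have not optimized the constant. The idea is to run one bit of Bob's input in the state $\ket+$, with a rare sign error. We then condition on an event under which the sign reveals Alice's bit, so that Bob starts out knowing it. A correct protocol with little communication must destroy part of this knowledge. The loss is charged either to Bob's forgetting or to what Alice learns on disjoint inputs.

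\subsection{Proof of Theorem~\ref{thm:lower}}

If Alice has the output, she sends it to Bob, which does not change $\PCRIC_{A\leftarrow B}$. So we may assume that Bob has the output and that the players send $q_A$ and $q_B$ qubits, with $q_A+q_B\le q+1$.

\paragraph{Step 1: choosing a coordinate.}
This is the usual direct sum argument~\cite{BJKS04,JRS03}. Let $D\in\{0,1\}^n$ be uniform. Given $D$, the input bits are independent: if $D_j=0$ then $X_j$ is uniform and $Y_j=0$, and if $D_j=1$ then $X_j=0$ and $Y_j$ is uniform. Purify the inputs by coherent copies $R_X,R_Y$, and write $\tA_i=R_XXA_i$ and $\tB_i=R_YYB_i$. Given $D$, the state of $\tA_iC_i\tB_i$ is pure.

A \emph{context} is a coordinate $k$ together with values of $D_{-k}$ and $Y_{<k}$. For a context and bits $u,v$, let $\ket{\psi_{uv}}$ be the pure state of the run in which $(x_k,y_k)=(u,v)$, the bits $Y_{<k}$ are fixed, and the other bits are purified as above. We omit the time index. The other coordinates do not intersect, so the correct output is $\neg(u\wedge v)$. For uniform bits $U$ and $V$, define
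\[
\alpha=I(U;\tB_\fin)\ \text{ in the run }\psi_{U0},
\qquad
\beta=\sum_{i\in\cB}\beta_i,\quad\beta_i=I(V;C_i|\tA_i)\ \text{ in the run }\psi_{0V}.
\]

Choose the context at random, with $k$ uniform. By the independence of the $X_k$ given $D$, and by~\eqref{eq:flow},
\[
\sum_kI(X_k;\tB_\fin|D)\le I(X;\tB_\fin|D)\le2q_A .
\]
Measuring $Y_{<k}$ can only decrease the $k$-th term, and $D_k=0$ with probability $\frac12$. Hence $\mathbb E\,\alpha\le4q_A/n$. For each $i\in\cB$, the chain rule gives
\[
\sum_kI(Y_k;C_i|\tA_iY_{<k}D)=I(Y;C_i|\tA_iD)\le2\log\dim C_i ,
\]
so $\mathbb E\,\beta\le4q_B/n$. Fix a context with $\alpha+\beta\le4(q+1)/n$. If $\alpha>10^{-4}$ the theorem follows, so assume $\alpha\le10^{-4}$.

\paragraph{Step 2: Alice learns the bit exactly as fast as Bob forgets the sign.}
Let $\ket{\psi_u^\pm}=(\ket{\psi_{u0}}\pm\ket{\psi_{u1}})/\sqrt2$. This is the run in which $Y_k$ and its copy start in $(\ket{00}\pm\ket{11})/\sqrt2$. We claim that, for a uniform sign $S$,
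\begin{equation}\label{eq:dual}
I(S;C_i|\tB_i)=\beta_i\qquad\text{in the run }\psi_0^S .
\end{equation}
The uniform mixture of $\psi_0^+$ and $\psi_0^-$ equals that of $\psi_{00}$ and $\psi_{01}$, in which $\tB_i$ contains $V$. So $H(C_i|\tB_i)=H(C_i|\tB_iV)=-H(C_i|\tA_iV)$. Each $\psi_0^\pm$ is pure and has the same marginal on $\tA_iC_i$ as this mixture. So $H(C_i|\tB_iS)=-H(C_i|\tA_i)$. Subtracting gives~\eqref{eq:dual}.

The left side of~\eqref{eq:dual} is nonnegative and concave in the distribution of $S$. The uniform distribution is the average of any distribution and its flip. So for any distribution of $S$, the left side is at most $2\beta_i$.

\paragraph{Step 3: conditioning on a rare event.}
Let $p=10^{-5}$. Take $U$ uniform and, independently, $S=-$ with probability $p$. Consider the run $\psi_U^S$. With $F=R_Y$, its initial state on $XYF$ is a private extension. Since $U$ is a bit of $X$,
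\[
\sum_{i\in\cB}I(U;C_i|\tB_i)\le\PCRIC_{A\leftarrow B}(\Pi).
\]
Define a bit $G$ as follows. If $U=0$, then $G=1$ exactly when $S=-$. If $U=1$, then $G$ is a fresh coin that equals $1$ with probability $p$. Thus $\Pr[G=1]=p$, and $U$ is uniform given $G=1$. For $i\in\cB$, the chain rule and Step~2 give
\begin{align*}
p\,I(U;C_i|\tB_i,G=1)&\le I(UG;C_i|\tB_i)\\
&=I(U;C_i|\tB_i)+\tfrac12\,I(S;C_i|\tB_i,U=0)\\
&\le I(U;C_i|\tB_i)+\beta_i .
\end{align*}
Let $\chi_{\rm start}$ and $\chi_\fin$ be the initial and final values of $I(U;\tB\,|\,G=1)$. We apply~\eqref{eq:flow} conditioned on $G=1$, and drop the nonnegative terms of Alice's messages:
\begin{equation}\label{eq:drop}
p\,(\chi_{\rm start}-\chi_\fin)\le\PCRIC_{A\leftarrow B}(\Pi)+\beta .
\end{equation}

\paragraph{Step 4: the information must drop.}
Initially $S$ can be read from $\tB$. Given $G=1$, guessing $U=0$ exactly when $S=-$ fails with probability $p/2$. By Fano's inequality, $\chi_{\rm start}\ge1-h(p/2)\ge1-10^{-4}$.

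At the end, let $\rho_{uv}$ and $\rho_u^\pm$ be the marginals of $\psi_{uv}$ and $\psi_u^\pm$ on $\tB_\fin$. Put $N_v=\Tr_{\tB_\fin}\kb{\psi_{1v}}{\psi_{0v}}$, so that $\|N_v\|_1=\Fid(\rho_{0v},\rho_{1v})$. Since $\alpha\le10^{-4}$, the first bound in~\eqref{eq:fid} gives $\|N_0\|_1\ge0.988$. Bob's output shows that $\rho_{01}$ and $\rho_{11}$ have trace distance at least $1/3$, so $\|N_1\|_1\le\sqrt{8/9}\le0.943$. Terms with different values of $y_k$ vanish under the partial trace, and therefore
\[
\Fid(\rho_0^-,\rho_1^+)=\tfrac12\|N_0-N_1\|_1\ge0.0225 .
\]
Given $G=1$, the final state of $\tB$ is $\rho_0^-$ if $U=0$, and $(1-p)\rho_1^++p\rho_1^-$ if $U=1$. By concavity, these two states have fidelity at least $0.02$. The second bound in~\eqref{eq:fid} gives $\chi_\fin\le1-2\cdot10^{-4}$.

So the left side of~\eqref{eq:drop} is at least $10^{-9}$. Since $\beta\le4(q+1)/n$, the theorem follows.\qed

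\subsection{What Remains Open}

The table collects the bounds for bounded-error protocols for $\DISJ_n$. Each hypothesis implies the next.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|l|}
\hline
Hypothesis & Communication & Source\\ \hline
neither player forgets & $\Theta(n)$ & \cite{LT17}\\ \hline
$\PCRIC_{A\leftarrow B}=0$ & $\Theta(n)$ & Theorem~\ref{thm:lower}\\ \hline
$\CRIC_{A\leftarrow B}=0$ for all $\mu$ & $\Theta(\sqrt n)$ & Theorem~\ref{thm:disj} and \cite{Raz03}\\ \hline
\end{tabular}
\end{center}

Between the last two rows lies the condition that only Bob's hybrid cost $\HCRIC_{A\leftarrow B}$ vanishes. It covers classical inputs and pure superpositions, whereas Step~3 needs a slightly mixed one, and we do not settle this case. We also do not know whether the factor $r$ in Theorem~\ref{thm:general} is necessary, or whether $\eps$ can be taken to be $0$ there.

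\end{document}
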